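\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gs}{\gamma^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Tight Guarantees for XOS Combinatorial Auctions over Time\\ under IID and Random-Order Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prophet inequality over time, a decision-maker leases one item to $n$ arriving agents and must fix the length of each lease when it is signed. We study this problem with many different items and XOS valuations. The benchmark is a prophet who holds, in every period, the best allocation for the agents seen so far.

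For IID agents, we prove that the optimal worst-case competitive ratio is $\gs=4/\kappa^2\approx0.5989$, where $\kappa$ is the positive root of the Bessel equation $\kappa I_1(\kappa)=2I_0(\kappa)$. For every $n$, anonymous time-dependent item prices guarantee $\gs$ when the distribution is known, and another algorithm guarantees it from $n-1$ samples. No online algorithm guarantees more than $\gs+O(1/\sqrt n)$, even against an offline solution that must also sign leases. For independent agents with known, non-identical distributions in random order, we obtain $\gs-O(\log n/\sqrt n)$, even when each item can be shared subject to a matroid constraint. This is asymptotically optimal for XOS auctions. For one item or one matroid, $\gs$ is within $0.011$ of the known, numerically computed upper bound of $0.609$.
\end{abstract}

\section{Introduction}

A prophet inequality compares an online decision-maker, who sees independent random values one at a time, with a prophet who sees them all in advance. For the selection of one value, the best competitive ratio is $1/2$ \citep{KS77}, and it rises to about $0.745$ for independent and identically distributed (IID) values \citep{HK82,CFHOV21}. Much of the influence of these results comes from their combinatorial versions. The ratio $1/2$ extends to matroids \citep{KW12} and to combinatorial auctions with XOS valuations \citep{FGL15}. In random order, both settings admit the ratio $1-1/e$ \citep{EHKS18}.

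These models describe sales. The \emph{prophet inequality over time} (POT) of \citet{APS25} describes leases. One agent arrives per period, and the decision-maker may commit the item to this agent for a number of periods of her choice, collecting the agent's value in each of them. A long lease secures a good value but shuts out better agents who come later. \citet{APS25} found the optimal policy for IID values and placed its asymptotic ratio between $0.598$ and $0.618$. \citet{PSV24} characterized the ratio for each horizon by a convex program, and obtained the limit $0.609$ by numerically solving a nonlinear differential equation. For non-identical values in a known order, the optimal ratio is $1/2$ \citep{CO24}.

All of these constants concern a single item. A firm that rents out machines or office space owns many different items, and its customers value bundles. Some constant ratio is easy to obtain in that setting: run a static algorithm on the first half of the agents and let every lease last until the end. We ask for the exact price of commitment, and for how much it exceeds the price with one item.

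\subsection{Our Contribution and Results}

We answer both questions for IID agents with XOS valuations, and asymptotically in the horizon for agents in random order. The XOS class contains all additive, unit-demand and monotone submodular valuations. The answer is
\[
\gs=4/\kappa^2\approx0.5989,\qquad\text{where }\kappa>0\text{ solves }\kappa I_1(\kappa)=2I_0(\kappa)
\]
and $I_0,I_1$ are modified Bessel functions. Thus, passing from one item to arbitrary XOS auctions lowers the IID ratio only from $0.609$ to $0.599$. In the static problem, the same step lowers it from $0.745$ to $0.632$ \citep{EH26}.

\medskip\noindent{\bf Optimal guarantees via simple algorithms.}
For IID agents and every horizon $n$, we give two $\gs$-competitive algorithms. The first knows the distribution and posts anonymous item prices that depend only on the period (Theorem~\ref{thm:prices}). The second knows only $n-1$ samples (Theorem~\ref{thm:samples}).

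The following heuristic explains both the algorithms and the constant. Scale the horizon to $[0,1]$, and let $W(z)$ be the value of the prophet who has seen a fraction $z$ of the agents. The benchmark is $\int_0^1W(z)\dd z$. Suppose that, with time $s$ left, we imitate prophet $z$ and lease its bundles until the end. Each item is then claimed at rate $1/z$. The probability $p$ that it is free satisfies $p\dd s=z\dd p$, and we collect $\int sW(z)\dd p$. This is $\gamma$ times the benchmark, for \emph{every} $W$, if $s\dd p=\gamma\dd z$. With $p$ as the independent variable, the two conditions form a linear system solved by Bessel functions. The solution plays the prophets in reverse: it imitates the last prophet first and the first prophet last.

\medskip\noindent{\bf Tightness via lifting.}
For every $n$, we show that the optimal ratio for IID XOS agents equals the worst-case ratio between the single-item dynamic program and its ex-ante relaxation. This number lies between $\gs$ and $\gs+O(1/\sqrt n)$ (Theorem~\ref{thm:tight}). The upper bound lifts any single-item distribution to an auction in which the offline optimum nearly attains the relaxation in all periods at once, while online algorithms gain almost nothing. We then construct the asymptotically worst distribution in closed form.

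\medskip\noindent{\bf Random order and matroid constraints.}
For independent agents with known, non-identical distributions in random order, we obtain the ratio $\gs-(2+\ln n)/\sqrt n$. The error term vanishes if agents arrive at uniform times in $[0,1]$ and leases are measured in continuous time (Theorem~\ref{thm:random}). Each item may be shared subject to its own matroid, so the result covers auctions, multiple units, one-sided bipartite matching and selection in an arbitrary matroid. We know of no earlier bound above $1/2$ for non-identical agents in random order, even with one item.

Table~\ref{tab:results} collects the bounds. They are information-theoretic, and we make no claims about running time. We do not determine the optimal ratio for matroids, for one item in random order, or for subclasses of XOS.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Setting & Lower bound & Upper bound ($n\to\infty$)\\ \hline\hline
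One item, IID & $0.609$ ($n\to\infty$) & $0.609$\\
One item, non-IID, known order & $1/2$ & $1/2$\\ \hline
XOS auction, IID, known distribution & $\gs$ (any $n$) & $\gs$\\
XOS auction, IID, $n-1$ samples & $\gs$ (any $n$) & $\gs$\\
XOS auction, random order & $\gs$ ($n\to\infty$) & $\gs$\\
One item or matroids, random order & $\gs$ ($n\to\infty$) & $0.609$\\ \hline
\end{tabular}
\caption{Worst-case ratios over time. The entries $\gs$ are new. The entries $0.609$ are the numerical value of \citet{PSV24}, and the entries $1/2$ are due to \citet{CO24}.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The work closest to ours is that of \citet{APS25} and \citet{PSV24}. Our item prices are a multi-item version of the dynamic program that they analyze. \citet{CO24} place POT in a path-selection framework, whose guarantee decays with the number of paths needed to cover the underlying graph. Cost-minimization versions of POT are studied by \citet{DFG20} and \citet{CPS26}. In the temp secretary problem \citep{FGKN15,KT16}, the decision-maker does not choose the durations.

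Several of our tools come from static problems. The use of supporting prices for XOS valuations follows \citet{FGL15} and \citet{EHKS18}. Our matroid prices build on \citet{KW12}, and on the time-dependent versions of \citet{EHKS18} and \citet{LS18}. Resolving contention item by item is standard for XOS agents; see \citet[Appendix~C]{MNP26}. Our sample-based algorithm combines the backward analysis of \citet{KRTV13} with the resampling idea of \citet{CDFS19}. The new ingredient in all three algorithms is the choice of which prophet to imitate at each time.

\citet{EH26} prove that $1-1/e$ is optimal for static auctions with IID XOS agents, and note that this also follows from a construction of Udwani and Wajc. In their instance, the prophet finds a partition of the items that suits all agents, while an online algorithm must use unrelated partitions. Our lifting rests on the same idea. We apply it to arbitrary value distributions and arbitrary leases, and we need one structure that is optimal for all prefixes of the agents. That structure is a sequential version of the maximally dependent variables of \citet{LR76}.

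\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$ and $b(S)=\sum_{j\in S}b_j$. A valuation $v:2^{[m]}\to\RR_+$ is \emph{XOS} if it is the maximum of finitely many nonnegative additive functions. Every set $S$ then has a \emph{supporting vector} $b\in\RR_+^m$, which vanishes outside $S$ and satisfies $b(S)=v(S)$ and $b(T)\le v(T)$ for all $T$. All distributions over valuations satisfy $\EE[v([m])]<\infty$. Optimal allocations and supporting vectors are chosen by a fixed lexicographic rule.

\paragraph{Auctions over time.}
There are $m$ items and $n$ periods. In period $t$, an agent arrives and reveals an XOS valuation $v_t$. For each free item $j$, the decision-maker irrevocably chooses a duration $\tau_j\in\{0,\ldots,n-t+1\}$. The agent holds $j$ in periods $t,\ldots,t+\tau_j-1$, after which $j$ is free again. These leases have value $\sum_{r\ge1}v_t(\{j:\tau_j\ge r\})$. The case $m=1$ is POT.

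Until Section~\ref{sec:random}, the valuations are IID with distribution $D$. Let $\OPT(v_1,\ldots,v_\ell)$ be the maximum of $\sum_{t\le\ell}v_t(S_t)$ over disjoint bundles. The benchmark is
\[
E_n(D)=\sum_{\ell=1}^nw_\ell(D),\qquad w_\ell(D)=\EE[\OPT(v_1,\ldots,v_\ell)].
\]
Let $V_n(D)$ be the optimal expected value of an online algorithm. Let $O_n(D)$ be the expected value of the best leases in hindsight, so that $O_n(D)\le E_n(D)$. The optimal competitive ratio for horizon $n$ is $\rho_n=\inf V_n(D)/E_n(D)$, where the infimum is over all $m$ and all $D$ with $E_n(D)>0$.

\paragraph{One item and its relaxation.}
Let $\calF$ be the set of finitely supported distributions on $\RR_+$ with positive mean. For $F\in\calF$ and $X\sim F$, let $f$ be the nonincreasing function such that $f(U)\sim F$ when $U$ is uniform on $(0,1]$. Define
\begin{equation}\label{eq:psi}
\psi_F(a)=\int_0^af(u)\dd u=\min_{\theta\ge0}\big\{\theta a+\EE(X-\theta)^+\big\},\qquad a\in[0,1].
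\end{equation}
Every nonzero, nondecreasing, concave, piecewise linear function on $[0,1]$ that vanishes at $0$ is of this form. The \emph{ex-ante value} of $F$ is $\bar E_n(F)=\sum_{\ell=1}^n\ell\,\psi_F(1/\ell)$. Define $G_k=G_k(F)$ by $G_0=0$ and
\begin{equation}\label{eq:G}
G_k=\EE X+\EE\max\{G_{k-1},(k-1)X\}
=\psi_F(1)+\max_{a\in[0,1]}\big\{(k-1)\psi_F(a)+(1-a)G_{k-1}\big\}.
\end{equation}
The next result says that $G_k$ is the optimal online value for one item and $k$ periods. Appendix~\ref{app} includes a short proof.

\begin{proposition}[\citealp{APS25}]\label{prop:bellman}
For every $k\ge1$, we have $G_k=\EE\max_{1\le\tau\le k}\{\tau X+G_{k-\tau}\}$.
\end{proposition}

\paragraph{The Bessel curve.}
Let $J(x)=\sum_{k\ge0}x^k/(k!)^2=I_0(2\sqrt x)$, and note that $(xJ')'=J$. The function
\[
xJ'(x)-J(x)=-1+\sum_{k\ge2}\frac{(k-1)x^k}{(k!)^2}
\]
has a unique positive zero $c\approx1.66978$. We set $\gs=1/c$, which agrees with the introduction for $\kappa=2\sqrt c$. For $p\in[0,1]$, define $s(p)=J(cp)/J(c)$ and $z(p)=cpJ'(cp)/J(c)$. Then
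\begin{equation}\label{eq:curve}
p\,s'(p)=z(p),\qquad \gs z'(p)=s(p),\qquad z(0)=0,\qquad s(1)=z(1)=1.
\end{equation}
Both functions are power series with nonnegative coefficients and have positive derivatives on $[0,1]$. In particular, $z$ is convex, so $z(p)\le p$. We write $s_0=s(0)\approx0.285$.

\section{Optimal Guarantees for IID Agents}\label{sec:iid}

This section proves the lower bounds for IID agents. We first establish an inequality about sequences of numbers, which contains everything we need about $\gs$. We then apply it to posted prices and to samples.

\subsection{A Key Inequality for Schedules}

A \emph{schedule} is a vector $L=(\ell_1,\ldots,\ell_n)\in[n]^n$. It prescribes that in period $t$ we imitate a prophet with $\ell_t$ agents. Let $p_t=\prod_{r<t}(1-1/\ell_r)$. For $w\in\RR_+^n$ and $k\in\{0,\ldots,n\}$, define
\[
H_k(L,w)=\sum_{t=1}^n(k-t+1)^+\,p_t\,\frac{w_{\ell_t}}{\ell_t},\qquad H_k(w)=\max_LH_k(L,w).
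\]
We have $H_0(w)=0$, and separating the first period gives
\begin{equation}\label{eq:H}
H_k(w)=\max_{\ell\in[n]}\Big\{\frac{k\,w_\ell}{\ell}+\Big(1-\frac1\ell\Big)H_{k-1}(w)\Big\}.
\end{equation}

\begin{lemma}[Key inequality]\label{lem:key}
For every $n$ and every $w\in\RR_+^n$, we have $H_n(w)\ge\gs\sum_{\ell=1}^nw_\ell$.
\end{lemma}

\begin{proof}
Write $H_k=H_k(w)$ and $\Delta_k=H_k-H_{k-1}$. Each $H_k(L,w)$ is convex and nondecreasing in $k$, and hence so is their maximum. Thus $0\le\Delta_1\le\cdots\le\Delta_n$. Let $H:[0,n]\to\RR_+$ interpolate the values $H_k$ linearly.

Fix $y\in(0,n]$ and let $\ell=\lceil y\rceil$. For every $k\in[n]$, equation \eqref{eq:H} gives
\begin{equation}\label{eq:endpoint}
k\,w_\ell\le H_k+(\ell-1)\Delta_k\le H_k+y\Delta_k.
\end{equation}
We claim that
\begin{equation}\label{eq:interp}
x\,w_{\lceil y\rceil}\le H(x)+y\Delta_k\qquad\text{for all }x\in[k-1,k].
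\end{equation}
Both sides are affine in $x$, so it is enough to check the endpoints. At $x=k$, the claim is \eqref{eq:endpoint}. At $x=k-1\ge1$, it follows from \eqref{eq:endpoint} for $k-1$ and from $\Delta_{k-1}\le\Delta_k$. At $x=0$, the left side is zero.

Now take $x=ns(p)$ and $y=nz(p)$. By \eqref{eq:curve} and \eqref{eq:interp}, for all but finitely many $p$,
\[
\frac{\mathrm d}{\mathrm dp}\big[pH(ns(p))\big]=H(x)+yH'(x)\ge ns(p)\,w_{\lceil nz(p)\rceil}=\gs\,nz'(p)\,w_{\lceil nz(p)\rceil}.
\]
Integrating over $[0,1]$ yields $H_n\ge\gs\int_0^nw_{\lceil y\rceil}\dd y=\gs\sum_\ell w_\ell$.
\end{proof}

Given $F\in\calF$, let $w_\ell=\ell\psi_F(1/\ell)$. Taking $a=1/\ell$ in \eqref{eq:G} and using $\psi_F(1)\ge\psi_F(a)$, we get $G_k\ge kw_\ell/\ell+(1-1/\ell)G_{k-1}$. Hence $G_k\ge H_k(w)$ by induction, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:single}
G_n(F)\ge\gs\bar E_n(F).
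\end{equation}

\subsection{Posted Prices}

A \emph{price mechanism} is given by vectors $\pi_0,\ldots,\pi_{n-1}\in\RR_+^m$ that are fixed in advance. Suppose that $k$ periods remain, including the current one. The arriving agent uses all free items during the current period at no charge. The agent may keep any subset $S$ of them until the end by paying $\pi_{k-1}(S)$, and chooses $S$ to maximize $(k-1)v(S)-\pi_{k-1}(S)$. Ties may be broken arbitrarily.

\begin{theorem}\label{thm:prices}
For every $n$ and every distribution $D$ over XOS valuations with $E_n(D)>0$, there are $F\in\calF$ and a price mechanism whose expected value on $n$ IID agents is at least $G_n(F)$, while $E_n(D)\le\bar E_n(F)$. In particular, the mechanism is $\gs$-competitive.
\end{theorem}

\begin{proof}
For $a\in[0,1]$, let $\psi_D(a)$ be the supremum of $\EE[v(S)]$ over random pairs $(v,S)$ such that $v\sim D$ and $\Pr(j\in S)\le a$ for every item $j$. This function is nondecreasing, and it is concave because such pairs can be mixed. Also, $\psi_D(0)=0$ and $\psi_D(1)=\EE[v([m])]$. Choose $F$ so that $\psi_F$ interpolates $\psi_D$ linearly between the points $0,\frac1n,\frac1{n-1},\ldots,\frac12,1$. Then $\psi_F\le\psi_D$.

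Consider a uniformly random one of $\ell$ agents, together with its bundle in an optimal allocation. This pair is feasible for $a=1/\ell$. Therefore $w_\ell(D)\le\ell\psi_D(1/\ell)=\ell\psi_F(1/\ell)$, and $E_n(D)\le\bar E_n(F)$.

\medskip\noindent{\bf The prices.}
Set $\pi_0=0$. Given $\pi_{k-1}$ and $v\sim D$, let $S^*$ maximize $(k-1)v(S)-\pi_{k-1}(S)$ over all $S\subseteq[m]$. Let $b$ support $v$ at $S^*$, let $b^0$ support $v$ at $[m]$, and put
\[
u_j=\mathbf 1\{j\in S^*\}\big((k-1)b_j-\pi_{k-1,j}\big),\qquad
\pi_{k,j}=\pi_{k-1,j}+\EE[b^0_j+u_j].
\]
We have $u_j\ge0$, since otherwise removing $j$ from $S^*$ would increase the objective. So the prices are nonnegative.

\medskip\noindent{\bf The mechanism collects $\pi_n([m])$.}
We show by induction that, with $k$ periods left and free set $Z$, the leases still to be signed have expected value at least $\pi_k(Z)$. This is trivial for $k=0$. Let $S$ be the set kept by the arriving agent. By the inductive hypothesis, the expected value is at least
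\[
\EE\big[v(Z)+(k-1)v(S)-\pi_{k-1}(S)\big]+\pi_{k-1}(Z).
\]
We have $v(Z)\ge b^0(Z)$. The agent could have kept $S^*\cap Z$, so $(k-1)v(S)-\pi_{k-1}(S)\ge u(Z)$. The expression above is therefore at least $\pi_k(Z)$.

\medskip\noindent{\bf Comparison with one item.}
Let $\Pi_k=\pi_k([m])$. For every $a\in[0,1]$,
\begin{align*}
\Pi_k&=\Pi_{k-1}+\EE[v([m])]+\EE\max_S\big\{(k-1)v(S)-\pi_{k-1}(S)\big\}\\
&\ge\psi_F(1)+(k-1)\psi_F(a)+(1-a)\Pi_{k-1},
\end{align*}
where we evaluated the maximum on the pairs that define $\psi_D(a)$. By \eqref{eq:G} and induction, $\Pi_n\ge G_n(F)$. The last assertion follows from \eqref{eq:single}.
\end{proof}

\subsection{Unknown Distributions}

Lemma~\ref{lem:key} holds for every $w$, so one random schedule serves all distributions. It then remains to imitate a prophet with $\ell$ agents, which takes only $\ell-1$ other valuations.

\begin{theorem}\label{thm:samples}
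For every $n$, there is an online algorithm that, given $n-1$ independent samples from an unknown distribution $D$ over XOS valuations, obtains expected value at least $\gs E_n(D)$ on $n$ IID agents. All its leases last until the end.
\end{theorem}

\begin{proof}
There are finitely many schedules, and $H_n(L,w)$ is linear in $w$. By Lemma~\ref{lem:key} and the minimax theorem, some distribution over schedules satisfies
\begin{equation}\label{eq:minimax}
\EE_L[H_n(L,w)]\ge\gs\sum_\ell w_\ell\qquad\text{for all }w\in\RR_+^n.
\end{equation}
The algorithm draws $L$ from this distribution. It attaches an independent uniform tag to each valuation, so that the valuations are almost surely distinct. Each set of tagged valuations has a fixed optimal allocation, which does not depend on the order of arrival.

Let $P_t$ be the set consisting of the samples and $v_1,\ldots,v_t$. In period $t$, form a set $Q_t$ from $v_t$ and $\ell_t-1$ uniformly chosen distinct members of $P_{t-1}$. Let $S_t$ be the bundle of $v_t$ in the optimal allocation for $Q_t$. Lease $S_t\setminus\bigcup_{r<t}S_r$ to the agent until the end.

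Condition on $L$. Let $\calG_r$ be the $\sigma$-field generated by the unordered set $P_r$ and the pairs $(v_t,Q_t)$ with $t>r$, and note that $\calG_r\subseteq\calG_{r-1}$. By exchangeability, given $\calG_r$, the pair $(v_r,Q_r)$ is uniform among all pairs with $v\in Q\subseteq P_r$ and $|Q|=\ell_r$. At most one member of $Q_r$ receives item $j$, so $\Pr(j\in S_r\mid\calG_r)\le1/\ell_r$. Conditioning successively on $\calG_1,\ldots,\calG_{t-1}$ gives
\[
\Pr\big(j\notin S_1\cup\cdots\cup S_{t-1}\mid\calG_{t-1}\big)\ge p_t.
\]
The supporting vector of $v_t$ at $S_t$ is $\calG_{t-1}$-measurable. Hence agent $t$ has expected value at least $p_t\EE[v_t(S_t)]$ per period. The set $Q_t$ consists of $\ell_t$ IID valuations and $v_t$ is uniform in it, so $\EE[v_t(S_t)]=w_{\ell_t}(D)/\ell_t$. The total is at least $H_n(L,w(D))$, and \eqref{eq:minimax} completes the proof.
\end{proof}

\section{Tightness via Lifting}\label{sec:tight}

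We now show that the reduction to one item in Theorem~\ref{thm:prices} loses nothing in the worst case, and that \eqref{eq:single} is asymptotically tight.

\begin{theorem}\label{thm:tight}
For IID agents with XOS valuations and every $n$,
\[
\rho_n=\inf_D\frac{V_n(D)}{O_n(D)}=\inf_{F\in\calF}\frac{G_n(F)}{\bar E_n(F)},
\]
and price mechanisms guarantee this ratio. Moreover, $\gs\le\rho_n\le\gs+O(1/\sqrt n)$. In particular, $\inf_n\rho_n=\lim_n\rho_n=\gs$.
\end{theorem}

The theorem follows from two lemmas, which we prove in the next two subsections.

\begin{lemma}[Lifting]\label{lem:lift}
For every $F\in\calF$, $n\ge1$ and $\varepsilon>0$, there is a finitely supported distribution $D$ over XOS valuations with $V_n(D)\le G_n(F)+\varepsilon$ and $O_n(D)\ge\bar E_n(F)-\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:hard}
For every $n$, there is $F\in\calF$ with $G_n(F)\le(1-\gs)n+\sqrt n$ and $\bar E_n(F)\ge(1-\gs)n/\gs-\sqrt n$.
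\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $r_n=\inf_FG_n(F)/\bar E_n(F)$. By Theorem~\ref{thm:prices}, price mechanisms guarantee $r_n$, so $r_n\le\rho_n$. Since $O_n\le E_n$, we have $\rho_n\le\inf_DV_n(D)/O_n(D)$, and this infimum is at most $r_n$ by Lemma~\ref{lem:lift}. The bounds on $r_n$ follow from \eqref{eq:single} and Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}

We first show that correlated values can attain the ex-ante value for all prefixes at once.

\begin{proposition}\label{prop:coupling}
There are random variables $X_1,\ldots,X_n$, each with distribution $F$, such that $\EE\max_{t\le\ell}X_t=\ell\psi_F(1/\ell)$ for every $\ell\in[n]$.
\end{proposition}

\begin{proof}
We construct uniform variables $U_t$ on $(0,1]$ such that $M_t=\min_{r\le t}U_r$ is uniform on $(0,1/t]$. Start with any uniform $U_1$. For $t\ge2$, the event $M_{t-1}>1/t$ has probability $1/t$. On this event, draw $U_t$ uniformly from $(0,1/t]$. Otherwise, draw it uniformly from $(1/t,1]$. Then $U_t$ is uniform on $(0,1]$, and in both cases $M_t$ is conditionally uniform on $(0,1/t]$. Take $X_t=f(U_t)$, so that $\max_{t\le\ell}X_t=f(M_\ell)$.
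\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $\Omega\subseteq\RR_+^n$ be the finite support of the vector $(X_1,\ldots,X_n)$ in Proposition~\ref{prop:coupling}, and let $B$ be the largest value in the support of $F$. Fix $\eta\in(0,1/n)$ and an integer $K$. The items are the points $\omega=(\omega_1,\ldots,\omega_K)\in\Omega^K$. Let $\mu$ be the probability measure on items under which $\omega_1,\ldots,\omega_K$ are independent copies of $(X_1,\ldots,X_n)$. Write $\omega_d(i)$ for the $i$-th coordinate of $\omega_d$.

Each agent draws independent labels $\lambda_1,\ldots,\lambda_K\in\{0,\ldots,n\}$, with $\Pr(\lambda_d=i)=\eta$ for every $i\in[n]$. Its valuation is the XOS function
\[
v(S)=\max_{d:\,\lambda_d\ne0}\ \sum_{\omega\in S}\mu(\omega)\,\omega_d(\lambda_d),
\]
where an empty maximum is zero. This defines $D$.

\medskip\noindent{\bf The offline value.}
With probability $1-(1-\eta^n)^K$, there is an index $d$ such that agent $t$ has $\lambda_d=t$ for every $t$. In that case, assign item $\omega$ in period $\ell$ to the earliest agent $t\le\ell$ that maximizes $\omega_d(t)$. Each agent holds each item during a possibly empty interval that starts at its arrival, so these are valid leases. Their value in period $\ell$ is at least $\EE\max_{t\le\ell}X_t$. Hence
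\begin{equation}\label{eq:offline}
O_n(D)\ge\big(1-(1-\eta^n)^K\big)\bar E_n(F).
\end{equation}

\noindent{\bf The free set looks random to the next agent.}
Fix an online algorithm, and condition on the history before period $t$. Let $Z$ be the set of free items, and assume that $p=\mu(Z)>0$, since otherwise no lease is signed. Define $h_d(\omega)=\mu(Z\mid\omega_d)-p$. These are centered functions of independent coordinates, so they are orthogonal in $L^2(\mu)$. They also satisfy $\langle\mathbf 1_Z,h_d\rangle=\|h_d\|^2$, and therefore $\sum_d\|h_d\|^2\le\|\mathbf 1_Z\|^2\le1$.

Let $\xi=\max_{d:\lambda_d\ne0}\|h_d\|$, where the labels are those of agent $t$. They are independent of $Z$, so
\[
\EE\xi\le\Big(\sum_d\Pr(\lambda_d\ne0)\|h_d\|^2\Big)^{1/2}\le\sqrt{n\eta}.
\]
For $S\subseteq Z$, $\theta\ge0$ and any $d$ with $\lambda_d=i\ne0$, we have
\begin{align*}
\sum_{\omega\in S}\mu(\omega)\,\omega_d(i)
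&\le\theta\mu(S)+\big\langle\mathbf 1_Z,(\omega_d(i)-\theta)^+\big\rangle\\
&=\theta\mu(S)+p\,\EE(X-\theta)^++\big\langle h_d,(\omega_d(i)-\theta)^+\big\rangle.
\end{align*}
The last term is at most $B\xi$. Minimizing over $\theta$ and using \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:bundle}
v_t(S)\le p\,\psi_F\big(\mu(S)/p\big)+B\xi\qquad\text{for all }S\subseteq Z.
\end{equation}

\noindent{\bf The online value.}
Let $k=n-t+1$. Let $\tau(\omega)$ be the durations that the algorithm chooses on $Z$, and put $a_r=\mu(\{\omega\in Z:\tau(\omega)\ge r\})/p$ for $r\in[k]$. For uniform $U$, the variable $\hat\tau=|\{r:U\le a_r\}|$ has the same law as $\tau$ under $\mu(\cdot\mid Z)$. Moreover, $\sum_r\psi_F(a_r)=\EE[\hat\tau f(U)]$. By Proposition~\ref{prop:bellman},
\begin{equation}\label{eq:step}
\sum_{r=1}^k\psi_F(a_r)+\EE\big[G_{k-\max\{\hat\tau,1\}}\big]\le G_k.
\end{equation}
Define $\Psi_t=\sum_\omega\mu(\omega)G_{k_t(\omega)}$, where $k_t(\omega)$ counts the periods in $\{t,\ldots,n\}$ that are not covered by a lease on $\omega$ signed before $t$. In period $t$, this count is unchanged outside $Z$. On $Z$, it drops from $k$ to $k-\max\{\tau(\omega),1\}$. By \eqref{eq:bundle} and \eqref{eq:step}, the leases of agent $t$ have value at most $\Psi_t-\Psi_{t+1}+nB\xi$. Since $\Psi_1=G_n(F)$ and $\Psi_{n+1}=0$, we conclude that
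\[
V_n(D)\le G_n(F)+n^2B\sqrt{n\eta}.
\]
This bound does not depend on $K$. Choose $\eta$ small, and then choose $K$ large in \eqref{eq:offline}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

The curve \eqref{eq:curve} also describes the worst instance: the prophet who has seen a fraction $z(p)$ of the agents will have value $s(p)$. Define $\varphi:\RR_+\to[s_0,1]$ and $\Gamma:[0,1]\to\RR$ by
\begin{align*}
\varphi(z(p))&=s(p)\quad(0\le p\le1),&\varphi(y)&=1\quad(y\ge1),\\
\Gamma(s(p))&=s(p)^2-\gs z(p)^2/p\quad(0<p\le1),&\Gamma(x)&=s_0x\quad(0\le x\le s_0).
\end{align*}

\begin{proposition}\label{prop:profile}
The following holds:
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item $\varphi$ is nondecreasing and concave. $\Gamma$ is increasing, convex and continuously differentiable, with $\Gamma(1)=1-\gs$.
\item $x\varphi(y)\le\Gamma(x)+y\Gamma'(x)$ for all $x\in[0,1]$ and $y\ge0$.
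\item $\int_0^1\varphi(y)\dd y=(1-\gs)/\gs$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:curve}, $\varphi'(z(p))=s'/z'=z/(pz')$. Write $z(p)=\sum_{k\ge1}z_kp^k$. Then $pz'/z$ is the mean of $k$ under weights proportional to $z_kp^k$. Its derivative in $\ln p$ is the corresponding variance, so it is nondecreasing, and it tends to $1$ as $p\to0$. Thus $\varphi$ is nondecreasing and concave, with $\varphi'(0)=1$.

Again by \eqref{eq:curve}, the derivative of $s^2-\gs z^2/p$ in $p$ is $\gs z^2/p^2$. Dividing by $s'=z/p$ gives $\Gamma'(s(p))=\gs z(p)/p$. This is nondecreasing in $p$ and tends to $\gs z'(0)=s_0$ as $p\to0$. Also, $\Gamma(s(p))\to s_0^2$. The claims about $\Gamma$ follow.

(ii) For $x\le s_0$, use $\varphi(y)\le s_0+y$, which gives $x\varphi(y)\le s_0x+s_0y$. For $x=s(p)$ with $p>0$, the formulas above give
\begin{equation}\label{eq:tangent}
s\,\varphi(z)=s^2=\Gamma(s)+z\Gamma'(s)\qquad\text{and}\qquad s\,\varphi'(z)=\gs z/p=\Gamma'(s),
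\end{equation}
with the left derivative of $\varphi$ when $p=1$. So the right side of (ii) is a supporting line of the concave function $y\mapsto x\varphi(y)$.

(iii) By \eqref{eq:curve} and \eqref{eq:tangent}, the derivative of $p\Gamma(s(p))$ is $s(p)^2$. Hence
\[
\int_0^1\varphi(y)\dd y=\int_0^1sz'\dd p=\frac1{\gs}\int_0^1s^2\dd p=\frac{\Gamma(1)}{\gs}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $\hat\psi(a)=a\,\varphi(1/(na))$ and $\hat\psi(0)=0$. Since $\varphi$ is concave and nonnegative, $\hat\psi$ is concave and nondecreasing. Put $\ell_0=\lceil\sqrt n\,\rceil$. Choose $F$ so that $\psi_F$ interpolates $\hat\psi$ linearly between the points $0,\frac1n,\frac1{n-1},\ldots,\frac1{\ell_0}$ and is constant on $[1/\ell_0,1]$. Then $\psi_F\le\hat\psi$ and $\psi_F(1)\le1/\sqrt n$. Since $\varphi$ is nondecreasing and at most $1$,
\[
\bar E_n(F)\ge\sum_{\ell=\ell_0}^n\varphi(\ell/n)\ge n\int_0^1\varphi(y)\dd y-(\ell_0-1)\ge\frac{1-\gs}{\gs}\,n-\sqrt n.
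\]
We show by induction that $G_k\le n\Gamma(k/n)+k\psi_F(1)$, which is clear for $k=0$. Let $x=(k-1)/n$. For $a\in(0,1]$, Proposition~\ref{prop:profile}(ii) gives
\[
(k-1)\psi_F(a)\le na\cdot x\varphi(1/(na))\le na\Gamma(x)+\Gamma'(x).
\]
The resulting bound is also valid at $a=0$. By \eqref{eq:G}, the inductive hypothesis and the convexity of $\Gamma$,
\[
G_k\le n\Gamma(x)+\Gamma'(x)+k\psi_F(1)\le n\Gamma(k/n)+k\psi_F(1).
\]
The case $k=n$ proves the lemma.
\end{proof}

\begin{remark}
Suppose that all items leased to one agent must have the same duration. The algorithm of Theorem~\ref{thm:samples} respects this restriction, and the restriction can only lower $V_n$. Hence $\gs$ remains the optimal worst-case ratio against $E_n$.
\end{remark}

\section{Random Order and Matroid Constraints}\label{sec:random}

In this section, agent $i\in[n]$ draws an XOS valuation $v_i$ independently from a known distribution $D_i$. Each item $j$ comes with a matroid $\mathcal M_j$ on $[n]$. At all times, the set of agents holding $j$ must be independent in $\mathcal M_j$. Auctions are the case in which every $\mathcal M_j$ is uniform of rank one, and matroid selection is the case $m=1$. For $R\subseteq[n]$, let $\OPT(R)$ be the largest total value of a feasible allocation to the agents in $R$.

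In the \emph{discrete model}, the agents arrive one per period in uniformly random order. The benchmark $E_n$ is the sum, over $\ell\in[n]$, of the expected optimum for the first $\ell$ agents. In the \emph{continuous model}, agent $i$ arrives at an independent uniform time $T_i\in[0,1]$, and a bundle $S$ yields $v_i(S)$ per unit of time. Let $R_y$ contain each agent independently with probability $y$, and let $W(y)=\EE[\OPT(R_y)]$. The continuous benchmark is $\int_0^1W(y)\dd y$.

\begin{theorem}\label{thm:random}
For independent XOS agents with known distributions and arbitrary matroids $\mathcal M_1,\ldots,\mathcal M_m$, there are online algorithms with expected value at least
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item $\gs\int_0^1W(y)\dd y$ in the continuous model;
\item $\big(\gs-(2+\ln n)/\sqrt n\big)E_n$ in the discrete model.
\end{enumerate}
\end{theorem}

IID auctions are a special case of the discrete model. By Theorem~\ref{thm:tight}, the constant $\gs$ in (ii) cannot be improved.

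\subsection{The Algorithm in Continuous Time}

Let $t_0=1-s_0$. For $t\in[0,t_0]$, define $p(t)$ by $s(p(t))=1-t$. This function is continuously differentiable and decreases from $1$ to $0$. By \eqref{eq:curve}, it satisfies $p'(t)=-p/z(p)$ for $t<t_0$. Agents who arrive at or after $t_0$ receive nothing, and we set their bids to zero.

\paragraph{Bids.}
For $q\in[0,1]$, consider the following experiment. Draw $R_{z(q)}$, draw fresh valuations, and compute an optimal allocation. Let $(b^q_{ij})_{j\in[m]}$ be the supporting vector of agent $i$ at its bundle, with $b^q_{ij}=0$ if $i\notin R_{z(q)}$. Then $\EE\sum_{i,j}b^q_{ij}=W(z(q))$, and the set $\{i:b^q_{ij}>0\}$ is independent in $\mathcal M_j$.

When agent $i$ arrives at time $t<t_0$, run an independent copy of the experiment with $q=p(t)$, forcing $i$ into the set and using its true valuation. Let $(\beta_{ij})_j$ be the resulting supporting vector of $v_i$. The \emph{bid} of $i$ on item $j$ is $Y_{ij}=(1-t)\beta_{ij}$. Given $T_i=t$, the vector $(\beta_{ij})_j$ has the law of $(b^q_{ij})_j$ conditioned on $i\in R_{z(q)}$. For each $j$, the pairs $(T_i,Y_{ij})$ are independent across agents.

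\paragraph{Acceptance.}
Each item treats its bids separately, so we fix $j$ and drop it from the notation. For $b\in\RR_+^n$ and an independent set $A$, let $\opt(b\mid A)$ be the maximum of $b(I)$ over sets $I\subseteq[n]\setminus A$ with $A\cup I$ independent. Define
\[
\Lambda_q(A)=\EE[\opt(b^q\mid A)],\qquad
\Phi_t(A)=\frac1{p(t)}\int_0^{p(t)}s(q)\Lambda_q(A)\dd q.
\]
The function $\Lambda_q(A)$ is a polynomial in $z(q)$ that vanishes at $q=0$. Hence $\Phi_t(A)$ extends to a continuously differentiable function on $[0,t_0]$, with $\Phi_{t_0}(A)=0$. For $t<t_0$ and $p=p(t)$,
\begin{equation}\label{eq:drift}
-\partial_t\Phi_t(A)=\frac{s(p)\Lambda_p(A)-\Phi_t(A)}{z(p)}.
\end{equation}
Call $i$ \emph{addable} to $A$ if $i\notin A$ and $A\cup\{i\}$ is independent. In that case, its price is
\[
\pi_i(t,A)=\Phi_t(A)-\Phi_t(A\cup\{i\}).
\]
Let $A_t$ be the set of agents accepted strictly before time $t$. An agent $i$ arriving at $t<t_0$ is accepted if it is addable to $A_t$ and $Y_i>\pi_i(t,A_t)$. It then holds the item until time $1$.

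We use the following inequality, whose short proof is included in Appendix~\ref{app}.

\begin{proposition}[\citealp{KW12}]\label{prop:KW}
Let $b\in\RR_+^n$, and let $A$ and $I$ be disjoint sets whose union is independent. The numbers $\opt(b\mid A)-\opt(b\mid A\cup\{i\})$, for $i\in I$, are nonnegative and sum to at most $\opt(b\mid A)$.
\end{proposition}

By linearity, the prices are nonnegative, and $\sum_{i\in I}\pi_i(t,A)\le\Phi_t(A)$ for all such $A$ and $I$.

\begin{lemma}\label{lem:item}
The expected sum of the bids accepted by the item is at least $\Phi_0(\emptyset)$.
\end{lemma}

\begin{proof}
The process $\Phi_t(A_t)$ starts at $\Phi_0(\emptyset)$, ends at $0$, and drops by the price at each acceptance. Therefore,
\begin{equation}\label{eq:revenue}
\sum_{i\text{ accepted}}\pi_i(T_i,A_{T_i})=\Phi_0(\emptyset)+\int_0^{t_0}\partial_t\Phi_t(A_t)\dd t.
\end{equation}
It remains to bound the excess of the accepted bids over their prices. Define
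\[
g_i(t,A)=\EE\big[(Y_i-\pi_i(t,A))^+\mid T_i=t\big]
\]
if $i$ is addable to $A$, and $g_i(t,A)=0$ otherwise. Let $p=p(t)$, and let $I$ be a random set attaining $\opt(b^p\mid A)$. Since $b_i^p=0$ when $i\notin R_{z(p)}$ and the prices are nonnegative,
\begin{align}
\sum_ig_i(t,A)&=\frac1{z(p)}\,\EE\sum_{i\text{ addable}}\big(s(p)b_i^p-\pi_i(t,A)\big)^+\notag\\
&\ge\frac1{z(p)}\,\EE\sum_{i\in I}\big(s(p)b_i^p-\pi_i(t,A)\big)
\ge\frac{s(p)\Lambda_p(A)-\Phi_t(A)}{z(p)}=-\partial_t\Phi_t(A).\label{eq:surplus}
\end{align}
The last equality is \eqref{eq:drift}.

Let $A_t^{-i}$ be the set accepted before $t$ when agent $i$ is deleted from the arrival sequence, with the same prices and the same bids of the other agents. This process is independent of $(T_i,Y_i)$, and $A_{T_i}=A_{T_i}^{-i}$. Hence the expected excess of agent $i$ is $\int_0^{t_0}\EE[g_i(t,A_t^{-i})]\dd t$.

If $i\in A_t$, then $g_i(t,A_t)=0$. If $i\notin A_t$, then $A_t=A_t^{-i}$, because a rejected agent has no effect on the item. In both cases, $g_i(t,A_t^{-i})\ge g_i(t,A_t)$. By \eqref{eq:surplus}, the total expected excess is at least $-\EE\int_0^{t_0}\partial_t\Phi_t(A_t)\dd t$. Adding the expectation of \eqref{eq:revenue} proves the lemma.
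\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(i)]
Let $S_i$ be the set of items that accept agent $i$, and put $\alpha_i=\sum_{j\in S_i}\beta_{ij}$. The allocation is feasible, and $v_i(S_i)\ge\alpha_i$. Summed over the items, $\Lambda_q(\emptyset)$ equals $W(z(q))$. Lemma~\ref{lem:item} and \eqref{eq:curve} therefore give
\begin{equation}\label{eq:cont}
\EE\sum_i(1-T_i)\alpha_i\ge\int_0^1s(q)W(z(q))\dd q=\gs\int_0^1W(y)\dd y.
\end{equation}
This proves (i).
\end{proof}

\subsection{From Continuous to Discrete Time}

In static problems, the two arrival models are equivalent. Here the length of a lease is measured differently in each, so we must bound the discrepancy.

\begin{proof}[Proof of Theorem~\ref{thm:random}(ii)]
Draw $n$ independent uniform times, sort them, and assign them to the agents in order of arrival. The resulting times $T_1,\ldots,T_n$ are independent and uniform. Run the continuous algorithm. Agent $i$ now holds its bundle for $1+N_i$ periods, where $N_i$ is the number of agents who arrive later.

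Let $\bar\alpha_i=\sum_j\beta_{ij}\ge\alpha_i$, with $\bar\alpha_i=0$ if $T_i\ge t_0$. Then
\begin{equation}\label{eq:discrete}
\alpha_iN_i\ge(n-1)(1-T_i)\alpha_i-\bar\alpha_i\big((n-1)(1-T_i)-N_i\big)^+.
\end{equation}
Given $T_i$, the variable $N_i$ is binomial with mean $(n-1)(1-T_i)$, and it is independent of $\bar\alpha_i$. The positive part in \eqref{eq:discrete} has conditional expectation at most half the standard deviation of $N_i$, and hence at most $\sqrt n/4$.

Restricting an allocation to a subset of the agents preserves feasibility. It follows that
\[
yW(1)\le W(y)\le y\sum_i\EE[\OPT(\{i\})]\le nyW(1),
\]
and clearly $W(y)\le W(1)$. Write $\overline W=\int_0^1W(y)\dd y$, so that $W(1)\le2\overline W$. Using $z(p)\le p$, we get
\[
\sum_i\EE\bar\alpha_i=\int_0^{t_0}\frac{W(z(p(t)))}{z(p(t))}\dd t=\int_0^1\frac{W(z(p))}{p}\dd p
\le W(1)\int_0^1\frac{\min\{1,np\}}{p}\dd p\le2(1+\ln n)\overline W.
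\]
By \eqref{eq:cont} and \eqref{eq:discrete}, the expected value of the algorithm is at least
\[
\Big((n-1)\gs-\frac{\sqrt n}{2}(1+\ln n)\Big)\overline W.
\]
If $y$ is uniform on $[0,1]$, then $|R_y|$ is uniform on $\{0,\ldots,n\}$, and $R_y$ is a uniform set of that size. Hence $E_n=(n+1)\overline W$. The competitive ratio is therefore at least
\[
\gs-\frac{2\gs}{n+1}-\frac{1+\ln n}{2\sqrt n}\ge\gs-\frac{2+\ln n}{\sqrt n}.\qedhere
\]
\end{proof}

\appendix

\section{Proofs Deferred from Sections~\ref{sec:prelim} and~\ref{sec:random}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:bellman}]
Let $\theta_0=0$ and $\theta_r=G_r/r$ for $r\ge1$. If $\theta_{r-1}\le\theta_r$, then \eqref{eq:G} gives
\begin{align*}
(r+1)\theta_{r+1}&=\EE X+r\,\EE\max\{\theta_r,X\}\\
&\ge\EE X+(r-1)\EE\max\{\theta_{r-1},X\}+\theta_r=(r+1)\theta_r.
\end{align*}
So the sequence $(\theta_r)$ is nondecreasing. For $1\le\tau\le k$, $r=k-\tau$ and $x\ge0$, it follows that
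\[
\tau x+G_{k-\tau}=kx+r(\theta_r-x)\le kx+(k-1)(\theta_{k-1}-x)^+=x+\max\{G_{k-1},(k-1)x\}.
\]
Equality holds for $\tau=1$ or for $\tau=k$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KW}]
For $x\ge0$, let $C_x=A\cup\{i:b_i>x\}$, and let $\mathrm{rk}$ be the rank function. The greedy algorithm shows that $\opt(b\mid A)=\int_0^\infty(\mathrm{rk}(C_x)-|A|)\dd x$. Applying the same formula to $A\cup\{i\}$ for $i\in I$, we obtain
\[
\opt(b\mid A)-\opt(b\mid A\cup\{i\})=\int_0^\infty\mathbf 1\{i\in\mathrm{span}(C_x)\}\dd x\ge0.
\]
The set $A\cup(I\cap\mathrm{span}(C_x))$ is independent and is spanned by $C_x$. Hence $|I\cap\mathrm{span}(C_x)|\le\mathrm{rk}(C_x)-|A|$. Integrating over $x$ proves the bound on the sum.
\end{proof}

\end{document}
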